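# A short proof of the breakdown bounds for hard instance ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-inversal breakdown point (OIBDP) of a linear ranking estimator is the smallest fraction of instances whose replacement forces all relevant coefficients to change sign. The main theorem of Werner (2021) bounds it for the indicator loss by a quantity that tends to $p/(p+1)$ in dimension $p$. We prove this theorem with one linear inequality and one count, by placing all outliers at $p$ explicit points. The proof yields the smaller limit $p/(p+2)$. The same points give Werner's companion bounds for unbounded losses and for categorical responses. An appendix, which the proof does not need, shows that the exact worst-case limit for the indicator loss is $1-1/\sqrt3$ for every $p\ge2$.

***Keywords—*** Breakdown point; Instance ranking; Pairwise loss; Leverage points

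## 1 Introduction

The breakdown point (Hampel, 1971; Donoho and Huber, 1983) records how much of a sample an attacker must control to make an estimator useless. What counts as useless depends on the task. In regression it is an unbounded coefficient. For linear classification, Zhao et al. (2018) ask that the coefficient be turned by at least a right angle. Goibert et al. (2023) develop a notion for consensus ranking.

In instance ranking, one learns a score that orders the instances like their responses, usually by minimizing a loss summed over pairs (Clémençon et al., 2008). Werner (2021), cited below as [W], introduced the OIBDP for this problem. The central result there, [W, Thm. 4.2], bounds the OIBDP of multivariate hard ranking under the indicator loss. Its companion, [W, Thm. 4.1], treats unbounded losses. In dimension one, the limit for the indicator loss is $1-1/\sqrt2$ [W, Lemma 4.1], a value also known for Kendall's $\tau$ (Davies and Gather, 2005).

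The only proof of the multivariate theorem that we know is the original one. It grows a chain of outliers along each axis from a common starting point and counts misrankings inside the chains. Pairs of one outlier and one clean instance are discarded, because a partly reversed coefficient might rank them all correctly. We choose the outliers so that this cannot happen. These mixed pairs then suffice, and no chains are needed.

The overall plan is taken from [W], which builds on Zhao et al. (2018): one reversed coefficient should pay only for the clean data, while every coefficient that is not reversed pays for one of $p$ groups of outliers. Mixed pairs are already counted in Werner's univariate lemma. Remote point masses are a classical tool in breakdown arguments (Rousseeuw and Leroy, 1987). The new ingredient is the position of the masses.

We obtain **i)** a short proof of [W, Thm. 4.2] with a strictly smaller bound, **ii)** the bounds for unbounded losses and categorical responses from the same configuration, and **iii)** the exact asymptotic worst case.

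Sec. 2 fixes the notation and Sec. 3 describes the outliers. Sec. 4 treats continuous responses and Sec. 5 categorical ones. Sec. 6 compares the two proofs, and iii) is proved in the Appendix. A reader interested only in i) needs Sec. 2, Lemma 3.1 and Theorem 4.2.

## 2 Preliminaries

### 2.1 Ranking problems

Let $Z_n$ consist of $n\ge2$ instances $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$. Hard ranking with a linear score and a loss $L\ge0$ minimizes

$$F(\theta)=\sum_{i<l}L\big((Y_i-Y_l)\,(X_i-X_l)\cdot\theta\big),\qquad\theta\in\Theta .$$

An intercept would cancel, and we omit the normalizing factor. The argument of $L$ is the *margin* of the pair. A pair with negative margin is *misranked*. A pair with equal responses adds only the constant $L(0)$.

For the indicator loss $L(u)=I(u<0)$, the function $F$ counts misranked pairs, and ties are free as in [W, Rem. 4.1]. Here we take $\Theta=\mathbb R^p\setminus\{0\}$, since $\theta=0$ would otherwise be a minimizer for every sample. For continuous losses we take $\Theta=\mathbb R^p$.

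### 2.2 The order-inversal breakdown point

Fix a reference coefficient $\beta\ne0$. It is the true coefficient in the population version of the OIBDP, and the estimate from the clean data in the sample version. Our upper bounds assume no relation between $\beta$ and $Z_n$, so they cover both.

**Definition 2.1** (after [W, Def. 3.2]). A coefficient $\theta\in\Theta$ is **broken** if $\theta_j\beta_j<0$ for all $j$ with $\beta_j\neq0$. A sample **causes a breakdown** if some broken $\theta^*$ satisfies

$$F(\theta^*)<\inf\{F(\theta)\mid\theta\in\Theta\text{ not broken}\}.$$

The **OIBDP** $\check\epsilon(\beta,Z_n)$ is the least $m/n$ for which some replacement of $m$ instances of $Z_n$ by arbitrary ones causes a breakdown. If there is no such $m$, the OIBDP does not exist.

Thus every minimizer, and every sufficiently accurate approximate minimizer, must be broken. This is the guaranteed breakdown used in the proofs of [W]; see also [W, Rem. 8.1].

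## 3 Outliers for linear scoring functions

Changing the sign of one coordinate in all regressors and all coefficients preserves every score. We may therefore assume that $\beta_j\le0$ for all $j$. Then every element of the open orthant $Q=(0,\infty)^p$ is broken. In particular, $\mathbf 1=(1,\dots,1)$ is broken.

Let $\rho=\max_i\|X_i\|_\infty$ and $M>0$. With the unit vectors $e_j$, put

$$P_j=(\rho+M)(2p\,e_j-\mathbf 1),\qquad j=1,\dots,p .$$

**Lemma 3.1.** *Let $\|x\|_\infty\le\rho$.*

**a)** *For every $j$, we have $(P_j-x)\cdot\mathbf 1\ge Mp$.*

**b)** *If $\theta\notin Q$ and $\theta_j$ is a smallest component of $\theta$, then $(P_j-x)\cdot\theta\le-M\|\theta\|_1$.*

**Proof.** Part a) follows from $P_j\cdot\mathbf 1=(\rho+M)p$ and $x\cdot\mathbf 1\le\rho p$. In b) we have $\theta_j\le0$, so $2\theta_j\le2\min(\theta_l,0)=\theta_l-|\theta_l|$ for every $l$. Summing over $l$ gives

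$$(2p\,e_j-\mathbf 1)\cdot\theta\le-\|\theta\|_1 .$$

Multiply by $\rho+M$ and use $|x\cdot\theta|\le\rho\|\theta\|_1$. ∎

**The outlier scheme.** Let $p\le m\le n-1$ and $y=1+\max_iY_i$. Keep any $r=n-m$ instances and call them *clean*. Replace the others by copies of

$$(P_1,y),\ \dots,\ (P_p,y),$$

using each at least $k=\lfloor m/p\rfloor$ times. Two outliers always have equal responses, so we drop their constant contribution from $F$. In each of the $mr$ *mixed* pairs, the response of the outlier exceeds that of the clean instance by at least $1$.

The scheme needs $p\le n-1$. If no component of $\beta$ vanishes, so does every other scheme.

**Lemma 3.2.** *If $\beta$ has at least $n$ non-zero components, the OIBDP does not exist, whatever the loss.*

**Proof.** For any sample, the $n-1$ equations $(X_i-X_1)\cdot w=0$ have a solution $w\ne0$ that vanishes outside the support of $\beta$. Then $F(\theta+tw)=F(\theta)$ for all $\theta$ and $t$. Pick $j$ with $w_j\ne0$ and, given $\theta$, pick $t$ with $(\theta_j+tw_j)\beta_j>0$. The coefficient $\theta+tw$ is non-zero, is not broken, and has the same loss as $\theta$. ∎

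## 4 Bounds for the hard continuous ranking problem

### 4.1 Unbounded loss function

**Assumption 4.1.** The loss $L$ is continuous and non-increasing, with $L(0)>0$, $L(+\infty)=0$ and $L(-\infty)=\infty$.

Every loss allowed by [W, Ass. 4.1] satisfies this assumption.

**Theorem 4.1.** *Under Assumption 4.1, $\check\epsilon(\beta,Z_n)\le p/n$ for $1\le p\le n-1$.*

**Proof.** Apply the scheme with $m=p$. Let $G$ be the part of $F$ that comes from pairs of clean instances. It is continuous and does not depend on $M$. Fix $\delta>0$ such that $|G(\theta)-G(0)|\le L(0)/3$ whenever $\|\theta\|_1\le\delta$. By Lemma 3.1 a), the broken coefficient $\theta^*=\delta\mathbf 1/p$ satisfies

$$F(\theta^*)\le G(0)+\tfrac13L(0)+mr\,L(M\delta).\tag{4.1}$$

For $\theta\notin Q$, Lemma 3.1 b) gives $F(\theta)\ge G(\theta)+L(-M\|\theta\|_1)$. Distinguishing $\|\theta\|_1\le\delta$ from $\|\theta\|_1>\delta$, we get

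$$F(\theta)\ge\min\big\{G(0)+\tfrac23L(0),\ L(-M\delta)\big\}.$$

For large $M$, this minimum exceeds the right-hand side of (4.1). ∎

**Remark 4.1.** The bound in [W, Thm. 4.1] is $p/n$ for $p\in\{1,n-1\}$ and $(p+1)/n$ in between. The remaining assertion of that theorem, non-existence for $p\ge n$, is given by Lemma 3.2. It refers to a $\beta$ without zero components, since sparse coefficients are exempted in [W, Sec. 8.1].

### 4.2 Bounded loss function

We now prove the main theorem.

**Theorem 4.2.** *Let $L$ be the indicator loss and $1\le p\le n-1$. Then the OIBDP exists, and*

$$\check\epsilon(\beta,Z_n)\le\frac mn,\qquad m=\min\Big\{n-1,\ p\Big\lceil\frac n{p+2}\Big\rceil\Big\}.\tag{4.2}$$

*In particular, it is smaller than the bound $(1+pk^*)/n$ of [W, Thm. 4.2] whenever*

$$k^*=\min\Big\{k\ge1\ \Big|\ \frac{k(k+1)}2>\frac{(n-pk-1)(n-pk-2)}2\Big\}\tag{4.3}$$

*is defined.*

**Proof.** Apply the scheme with this $m$ and $M=1$. By Lemma 3.1 a), the coefficient $\mathbf 1$ can misrank only pairs of clean instances. By Lemma 3.1 b), a non-zero $\theta\notin Q$ misranks every copy of some $(P_j,y)$ against every clean instance. Hence

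$$F(\mathbf 1)\le\frac{r(r-1)}2,\qquad F(\theta)\ge kr,$$

and a breakdown occurs if $r\le2k$. This condition holds: either $m=n-1$ and $r=1\le k$, or $k=\lceil n/(p+2)\rceil$ and $r=n-pk\le2k$.

Finally, the inequality in (4.3) fails if $n-pk-2\ge k$. So $n\le(p+1)k^*+1\le(p+2)k^*$, which gives $m\le pk^*$. ∎

The set in (4.3) can be empty, for example when $p=4$ and $n=7$. In that case [W] falls back on $n-1$ outliers, which (4.2) also covers.

**Example 4.1.** Let $p=2$ and $n=8$. We put two outliers at each of $(\rho+1)(3,-1)$ and $(\rho+1)(-1,3)$. The coefficient $(1,1)$ misranks at most six pairs, and every non-zero coefficient outside $Q$ misranks at least eight. So four outliers suffice, whereas $1+pk^*=7$.

Letting $n\to\infty$ in the two theorems and in Lemma 3.2 gives the asymptotic bounds of [W, Cor. 4.1 and 4.2].

**Corollary 4.1.**

**i)** *For fixed $p$, the OIBDP tends to $0$ under Assumption 4.1. Under the indicator loss, its upper limit is at most $p/(p+2)<p/(p+1)$.*

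**ii)** *If $p/n\to b<1$, the OIBDP exists for large $n$. Its upper limit is at most $b$ under Assumption 4.1 and at most $1$ under the indicator loss.*

**iii)** *If $\beta$ has no zero component, the OIBDP does not exist when $p\ge n$. This applies to all large $n$ if $p/n\to b>1$.*

The boundary case $b=1$ is listed under non-existence in [W]. There one has to require $p\ge n$, because the OIBDP exists for $p=n-1$.

**Remark 4.2 (Other bounded losses).** In [W], the indicator loss stands for bounded losses in general. Our count applies to these directly. Let $L$ be non-increasing with $L(+\infty)=0$ and $L(-\infty)=C\in(0,\infty)$. Take $m$ from (4.2), so that $kr\ge\binom r2+1$, and let $\theta\in\Theta\setminus Q$.

- If the coefficients are normalized by $\|\theta\|_1=1$, then $F(\mathbf 1/p)\le\binom r2C+mrL(M)$ and $F(\theta)\ge krL(-M)$.
- If $\Theta=\mathbb R^p$ and $L$ is continuous with $L(0)>0$, then (4.1) holds with $G(0)=\binom r2L(0)$, and $F(\theta)\ge krL(0)\ge G(0)+L(0)$.

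In both cases a large $M$ causes a breakdown, so (4.2) holds.

**Remark 4.3 (Ties and norm constraints).** Charging a loss in $[0,1]$ for tied scores changes neither estimate in the proof of Theorem 4.2. Both theorems also hold if $\Theta$ is intersected with a ball around $0$, as in [W, Rem. 4.3], because the winning coefficient can be taken to be an arbitrarily small multiple of $\mathbf 1$.

## 5 Hard binary and hard $d$-partite ranking problems

Now all responses, including those of the outliers, must lie in $\{-1,1\}$ or in $\{1,\dots,d\}$. As in [W], the original responses are not all equal. The bounds of [W, Cor. 5.1 and Thm. 5.1] need no new configuration.

**Corollary 5.1.** *Let $1\le p\le n-1$.*

**a)** *Under Assumption 4.1, the OIBDP is at most $p/n$.*

**b)** *Under the indicator loss, the OIBDP exists. It is at most $(1+2p\kappa)/n$ for every integer $\kappa\ge1$ with $\kappa(\kappa+1)>(n-2p\kappa-1)(n-2p\kappa-2)/2$.*

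**Proof.** Use the scheme with $y$ equal to the highest label. Choose the clean instances so that the number $s$ of them with a lower label is positive.

**a)** Drop the constant contribution of the mixed pairs with equal labels. The proof of Theorem 4.1 then applies unchanged.

**b)** Every clean pair with different labels contains one of the $s$ instances. Hence $F(\mathbf 1)\le s(r-1)$, while $F(\theta)\ge ks$ for non-zero $\theta\notin Q$. So $1\le r\le k$ suffices for a breakdown, and in particular $m=n-1$ works. It remains to consider $m=1+2p\kappa\le n-1$. Since $\binom{2\kappa+1}2\ge\kappa(\kappa+1)>\binom r2$, we have $r\le2\kappa\le k$. ∎

## 6 Discussion

### 6.1 Comparison with the original proof

The proof in [W] needs a starting point, chains with graded responses and an iteration with a stopping rule. It treats an unfinished last round separately and solves a quadratic inequality to find the limit. Binary responses require a second, two-sided construction. A complete verification of the chain argument must also control pairs on different axes, as well as coefficients with a zero component, which tie a whole chain at no cost.

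None of these steps arises here. The outliers share one response, so they are never compared with each other. Lemma 3.1 b) gives a strictly negative margin even on the boundary of the orthant, so zero components need no extra argument. The breakdown condition $r\le2k$ is linear, so the limit can be read off.

### 6.2 Sharpness and scope

The asymptotic bounds are called sharp in the abstract of [W], although [W, Rem. 4.7] allows that better outlier schemes may exist. Corollary 4.1 shows that the limit $p/(p+1)$ is not attained for any sequence of samples. The limit $p/(p+2)$ is not optimal either, as the Appendix shows.

We have used the freedom in Definition 2.1 to place regressors anywhere in $\mathbb R^p$. We make no claim about bounded regressor spaces, or about the localized, weak and kernel-based problems that [W] also considers.

## 7 Conclusion

One can choose $p$ points that a single reversed coefficient scores above all the data, while every non-zero coefficient that is not reversed scores one of them below all the data. Werner's multivariate bounds for hard ranking follow by repeating these points often enough or, for unbounded losses, by moving them far enough away.

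## References

S. Clémençon, G. Lugosi and N. Vayatis (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 844–874.

P. L. Davies and U. Gather (2005). Rejoinder to "Breakdown and groups". *Ann. Statist.* 33, 1016–1035.

D. L. Donoho and P. J. Huber (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

D. Gale (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, 255–263. Princeton University Press.

M. Goibert, C. Calauzènes, E. Irurozki and S. Clémençon (2023). Robust consensus in ranking data analysis: definitions, properties and computational issues. *Proc. ICML*, PMLR 202, 11584–11597.

F. R. Hampel (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* 42, 1887–1896.

P. J. Rousseeuw and A. M. Leroy (1987). *Robust Regression and Outlier Detection*. Wiley.

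[W] T. Werner (2021). Quantitative robustness of instance ranking problems. arXiv:2103.07198. Numbering refers to the version dated November 2, 2021.

J. Zhao, G. Yu and Y. Liu (2018). Assessing robustness of classification using an angular breakdown point. *Ann. Statist.* 46, 3362–3389.

## Appendix A. The exact asymptotic worst case

Two changes make the scheme asymptotically optimal. The outliers are added one at a time, each far beyond all earlier instances. Their directions are spread so that almost half of them penalize any given coefficient outside $Q$. The second idea is in the spirit of the evenly distributed vectors of Gale (1956).

**Theorem A.1.** *Consider hard continuous ranking with the indicator loss, $p\ge2$ and $n\ge2p-1$.*

**a)** *Every sample satisfies $\check\epsilon(\beta,Z_n)\le1-\frac1n\big\lfloor(n-2p+3)/\sqrt3\big\rfloor$.*

**b)** *The sample $X_i=i\beta$, $Y_i=X_i\cdot\beta$ satisfies $\check\epsilon(\beta,Z_n)>1-1/\sqrt3-1/n$.*

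*Hence $\sup_{Z_n}\check\epsilon(\beta,Z_n)\to1-1/\sqrt3\approx0.423$ whenever $p\ge2$ and $p/n\to0$.*

**Proof. a)** Assume $\beta_j\le0$ for all $j$, as in Sec. 3. Put

$$r=\Big\lfloor\frac{n-2p+3}{\sqrt3}\Big\rfloor\ge1,\qquad h=\Big\lfloor\frac{n-r}2\Big\rfloor,\qquad g=h-p+2,\qquad\gamma=\frac{\sqrt3-1}2 .$$

Then $2g\ge n-2p+3-r\ge2\gamma r>0$, so $h\ge p-1$.

Choose $u_1,\dots,u_h\in\mathbf 1^\perp$ such that any $p-1$ of them form a basis of $\mathbf 1^\perp$. For example, give $u_t$ the coordinates $(1,t,\dots,t^{p-2})$ in some basis. For each set $T$ of $p-1$ indices, both $\max_{t\in T}|u_t\cdot\theta|$ and $\max_l\theta_l-\min_l\theta_l$ are norms on $\mathbb R^p/\mathbb R\mathbf 1$. After multiplying all $u_t$ by one large constant, we therefore have, for all $T$ and all $\theta\notin Q$,

$$\max_{t\in T}|u_t\cdot\theta|\ \ge\ 2p\big(\max_l\theta_l-\min_l\theta_l\big)\ \ge\ 2\sum_l\max(\theta_l,0)\ =\ \mathbf 1\cdot\theta+\|\theta\|_1 .$$

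Thus, for each $\theta\notin Q$, there are at least $h-(p-2)=g$ indices $t$ for which one of the vectors $v=\mathbf 1\pm u_t$ satisfies $v\cdot\theta\le-\|\theta\|_1$.

Set $v_{r+2t-1}=\mathbf 1+u_t$ and $v_{r+2t}=\mathbf 1-u_t$ for $t\le h$, and set $v_n=\mathbf 1$ if $n-r$ is odd. For $i=r+1,\dots,n$ in turn, replace the $i$-th instance by

$$X_i=\big(1+\max_{l<i}\|X_l\|_\infty\big)v_i,\qquad Y_i=1+\max_{l<i}Y_l .$$

Since $v_i\cdot\mathbf 1=p$, the coefficient $\mathbf 1$ scores each outlier above all its predecessors. So $F(\mathbf 1)\le\binom r2$. If $\theta\ne0$ and $v_i\cdot\theta\le-\|\theta\|_1$, then $\theta$ scores $X_i$ below all its $i-1$ predecessors. Using $\gamma(1+\gamma)=1/2$ and $\gamma<1/2$, we find for every non-zero $\theta\notin Q$ that

$$F(\theta)\ge\sum_{t=1}^g(r+2t-2)=g(r+g-1)\ge\gamma r(r+\gamma r-1)=\frac{r^2}2-\gamma r>\binom r2 .$$

**b)** Suppose that a breakdown occurs with $r\ge1$ clean instances left; for $r=0$ there is nothing to show. A broken $\theta$ has $\beta\cdot\theta<0$, so it misranks all $\binom r2$ clean pairs. Take $w\ne0$ orthogonal to $\beta$. Neither $w$ nor $-w$ is broken, both tie all clean pairs, and no pair is misranked by both. Therefore

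$$2\binom r2<F(w)+F(-w)\le\binom n2-\binom r2 .$$

This gives $3(r-1)^2<n^2$, that is, $r<1+n/\sqrt3$. ∎

Part b) uses the convention of [W] that tied scores cost nothing.
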